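# TESTING EQUAL MEANS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether $m$ distributions over a finite set $\mathcal X\subset\mathbb R^d$ have the same mean vector, or whether on average more than $\epsilon$ of their probability mass must be moved to make this so. Nothing is assumed about the distributions or about $\mathcal X$. Two cases have been studied before: an interval (testing similar means) and the vertices of a simplex (testing equivalence). We determine the worst-case complexity over all domains, for all $m$ and $d$ and every small fixed $\epsilon$, up to a factor $d^{o(1)}$. It is $\min\{(md)^{2/3},d\}$ in the *query model* and $\min\{m^{4/3}d^{2/3},m^{1/2}d^{3/2}\}$ in the *sampling model*. For the Earth Mover's Distance we determine the worst-case complexity in both models up to constant factors, including the dependence on $\epsilon$. In particular, two means in any $d$-dimensional normed space can be compared with $O(d^{2/3}/\epsilon^{4/3}+d^{1/2}/\epsilon^2)$ samples.

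## 1. Introduction

Let $\mathcal D=(D_1,\dots,D_m)$ be a collection of distributions over a known finite domain $\mathcal X\subset\mathbb R^d$, with means $\mu_1,\dots,\mu_m$. The collection has *equal means* if $\mu_1=\dots=\mu_m$. It is *$\epsilon$-far* from this property if $\frac1m\sum_i d_{\rm TV}(D_i,D_i^*)>\epsilon$ for every collection $\mathcal D^*$ over $\mathcal X$ with equal means. Here $d_{\rm TV}$ is the statistical distance, which is half the $\ell_1$ distance. The goal is to tell these two cases apart using few samples.

Levi, Ron and Rubinfeld [15] introduced this problem for $\mathcal X=\{0,\dots,n\}$, as a version of the analysis of variance that needs neither normality nor equal variances. They also allowed the means to differ by up to $\gamma n$. The problem above is the corresponding version of the *multivariate* analysis of variance, with $\gamma=0$. Since $\mathcal X$ is arbitrary, it covers every question of the form "do all the populations agree on these $d$ statistics?" The statistics may be marginals, moments, or frequencies of overlapping events. When $\mathcal X=\{e_1,\dots,e_d\}$, the question is whether the distributions are identical [14]. For $m=2$ this is closeness testing [2, 4].

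For the interval and for the simplex, the query complexity does not depend on $m$, and for the simplex it grows as $d^{2/3}$. Which of these features hold in general? We show that the answer depends on the distance measure. For the Earth Mover's Distance (EMD) of any norm, both persist. For the statistical distance, both fail.

**1.1. Our Contributions.** We use the two models of [14]. In the *query model* the algorithm names an index $i$ and obtains a sample of $D_i$. In the *sampling model* it obtains pairs $(i,x)$ with $i$ uniform and $x\sim D_i$. The table gives the complexities for small fixed $\epsilon$. The last two rows are new. They are worst-case bounds over domains, and do not depend on $|\mathcal X|$.

| Domain and distance | Query model | Sampling model |
|---|---|---|
| Simplex [14, 6] | $d^{2/3}$ | $m^{1/3}d^{2/3}+(md)^{1/2}$ |
| Any domain, EMD (tight up to constants) | $d^{2/3}$ | $\min\{(md)^{2/3},\,m^{1/2}d\}$ |
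| Any domain, statistical distance (tight up to $d^{o(1)}$) | $Q^*=\min\{(md)^{2/3},\,d\}$ | $S^*=\min\{m^{4/3}d^{2/3},\,m^{1/2}d^{3/2}\}$ |

RESULTS IN THE QUERY MODEL. We give an algorithm that makes $\tilde O(Q^*/\epsilon^2)$ queries (Theorem 1), and prove that $Q^*d^{-o(1)}$ queries are necessary (Theorem 2). Thus the complexity grows with the number of distributions until $m\approx\sqrt d$, although the algorithm may ignore as many of them as it likes. The main tool for the upper bound is a linear-algebraic form of "flattening" (Lemma 4), which applies to any bounded random vector.

For the lower bound we construct a domain from a network of error-correcting codes. A NO instance violates only a few of the equations that define equal means, and the points involved carry little mass. Repairing a violation, however, forces changes that spread through the whole network. The codes are also secret-sharing schemes, so samples from the rest of the network reveal nothing about the violations.

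RESULTS IN THE SAMPLING MODEL. The same construction shows that $S^*d^{-o(1)}$ samples are necessary (Theorem 3), and we give algorithms that use $O(S^*/\epsilon^{5/2})$ samples (Theorems 4 and 5). For $m\le d$ the complexity is superlinear in $m$: with more populations, more samples are needed from each.

RESULTS FOR THE EARTH MOVER'S DISTANCE. Here the bounds are tight in $m$, $d$ and $\epsilon$ simultaneously (Theorem 6). The case $m=2$ can be restated as follows. Let $\mathcal G$ be any family of $[-1,1]$-valued functions on a finite set, whose span has dimension $d$. Then $O(d^{2/3}/\epsilon^{4/3}+d^{1/2}/\epsilon^2)$ samples suffice to distinguish two distributions that agree on the expectation of every $g\in\mathcal G$ from two that differ by $\epsilon$ on some $g\in\mathcal G$. So the optimal bound for closeness testing [4] holds with the domain size replaced by the dimension. Estimating the expectations can require $\Omega(d/\epsilon^2)$ samples.

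**1.2. Related Work.** The closest works are [14] and [15]. For $d=1$, the latter gives an algorithm with $\tilde O(1/\epsilon^2)$ queries, and we reuse its bucketing argument. Quantum algorithms for that problem appear in [9], and homogeneity of binomial populations is studied in [12]. The bounds of [14] for equivalence were sharpened by Diakonikolas and Kane [6]. Their flattening technique splits the domain elements seen in a preliminary sample. Lemma 4 is modelled on it, with directions in place of elements.

High-dimensional mean tests in statistics typically use a Euclidean statistic like that of Lemma 3 [1, 5], or a regularized Hotelling statistic like that of Lemma 5 [11, 10]. In particular, Hagrass, Sriperumbudur and Li [10] prove minimax bounds for the latter, with a given kernel and the null hypothesis that two distributions are identical. In our setting the distributions may differ under the null hypothesis, and no Euclidean structure is given. We choose one using the theorem of Kiefer and Wolfowitz [13]. Bun, Desai and Ferreira Pinto [3] study testing against general families of Boolean distinguishers, and characterize identity testing by Rademacher complexity up to a quadratic gap.

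O'Donnell and Zhao [16] used linear programming duality to study the distance to a property defined by linear equations, as we do in Lemma 2. Our lower bounds use the secret-sharing scheme of Shamir [18] and its packed form [8], as well as the idea of hiding collisions behind heavy elements [2]. The certificate in Lemma 9 resembles the dual witnesses used for linear programming decoding [7].

**1.3. Extensions and Further Research.** For the statistical distance we do not determine the factor $d^{o(1)}$ or the joint dependence on $\epsilon$. We treat only $\gamma=0$, and we do not consider running time. It would also be interesting to determine the complexity for each individual domain. Subsection 5.3 shows that the hardest domains cannot be centrally symmetric.

## 2. Preliminaries

A tester must answer correctly with probability at least $2/3$. Let $Q(m,d,\epsilon)$ and $S(m,d,\epsilon)$ be the optimal numbers of queries and of samples, maximized over finite $\mathcal X\subset\mathbb R^d$. Queries can simulate samples, so $Q\le S$. Throughout, $m\ge2$ and $0<\epsilon<1$, and $\tilde O$ hides powers of $\log(2d/\epsilon)$. We write $\mathrm E_i$ for the average over $i\in[m]$, and set $\bar D=\mathrm E_iD_i$ and $\bar\mu=\mathrm E_i\mu_i$.

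Let $\phi(x)=(1,x)$. We identify an affine function $f$ with the vector for which $f(x)=\langle f,\phi(x)\rangle$. Inequalities between functions are meant on $\mathcal X$.

**FACT 1** ([13]). *Let $\mathcal M$ be a compact convex set of positive semidefinite $k\times k$ matrices, not all singular, and let $M\in\mathcal M$ have maximum determinant. Then $\operatorname{tr}(M^{-1}M')\le k$ for every $M'\in\mathcal M$.*

Indeed, the derivative of $\log\det$ at $M$ in the direction $M'-M$ is $\operatorname{tr}(M^{-1}M')-k$.

For the upper bounds we may assume that $\mathcal X$ affinely spans $\mathbb R^d$. Choose a distribution $\nu$ on $\mathcal X$ that maximizes $\det\mathrm E_\nu[\phi\phi^T]$. By Carathéodory's theorem we may take its support to have size $O(d^2)$. Change coordinates affinely so that $\nu$ has mean $0$ and identity covariance. Then $\mathrm E_\nu[\phi\phi^T]=I$, and together with Fact 1 this gives
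$$\|x\|_2^2\le d\ \ (x\in\mathcal X),\qquad f=\mathrm E_{y\sim\nu}[f(y)\phi(y)],\qquad \|f\|_2^2=\mathrm E_\nu[f^2].\tag{2.1}$$
Since $f(0)=\mathrm E_\nu f$ and $\langle\phi(y),\phi(x)\rangle\le d+1$, every affine $f\ge0$ satisfies
$$f\le(d+1)f(0),\qquad \|f\|_2^2\le(d+1)f(0)^2.\tag{2.2}$$

Let $Y_i=\phi(x)-\phi(x')$, where $x\sim D_i$ and $x'\sim\bar D$ are independent, and let $\Delta_i=\mathrm E[Y_i]$. Then $\|Y_i\|_2^2\le4d$, and the means are equal if and only if every $\Delta_i$ is zero. The next lemma describes the evidence available when $\mathcal D$ is far from the property.

**LEMMA 2.** *If $\mathcal D$ is $\epsilon$-far from having equal means, then there are affine functions $f_i\ge0$ and numbers $\beta_i\in\{0\}\cup[\epsilon/2,1]$ such that:*

1. *$\mathrm E_if_i\le1$, and hence $f_i\le m$. Also $\mathrm E_i\beta_i\ge\epsilon/2$.*
2. *$f_i(\bar\mu)+\epsilon f_i(0)\le4$.*
3. *The numbers $a_i=\langle f_i,\Delta_i\rangle$ satisfy $a_i\ge(\beta_i+\epsilon f_i(0))/4$. In particular, $\mathrm E_ia_i\ge\epsilon/8$.*

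*Proof.* The distance to the property is the minimum of $\mathrm E_i\sum_xr_i(x)$ over $r_i,D_i^*\ge0$ and $z\in\mathbb R^d$, subject to $r_i+D_i^*\ge D_i$ and $\sum_xD_i^*(x)\phi(x)=\phi(z)$. The dual program maximizes $\mathrm E_i\mathrm E_{D_i}[g_i]-c$ over functions $g_i$ and affine functions $f_i$, subject to $0\le g_i\le\min\{1,f_i\}$ and $\mathrm E_if_i\equiv c$. Take an optimal dual solution. Its value exceeds $\epsilon$, so $c\le1$.

Let $z=(1-\epsilon/4)\bar\mu$, which lies in the convex hull of $\mathcal X$, and let $\beta_i=\mathrm E_{D_i}[g_i]-f_i(z)$. Then $\beta_i\le1$ and $\mathrm E_i\beta_i>\epsilon$. Whenever $\beta_i<\epsilon/2$, replace both $f_i$ and $\beta_i$ by $0$. This gives Item 1. For the remaining indices,
$$(1-\epsilon/4)f_i(\bar\mu)+(\epsilon/4)f_i(0)=f_i(z)\le1.$$
This gives Item 2, and also $f_i(\bar\mu)\le4/3$. Finally, $f_i(\mu_i)\ge\beta_i+f_i(z)$, and so
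$$a_i\ge\beta_i+\tfrac\epsilon4\big(f_i(0)-f_i(\bar\mu)\big)\ge\beta_i-\tfrac\epsilon3+\tfrac\epsilon4f_i(0)\ge\tfrac{\beta_i}3+\tfrac\epsilon4f_i(0).\qquad\square$$

We also need a standard Euclidean test. Below, $Y'$ denotes an independent copy of $Y$.

**LEMMA 3.** *Let $\tau>0$ and $T\ge1$ be given. Suppose that a random vector $Y$ with mean $\Delta$ satisfies $(\mathrm E\langle Y,Y'\rangle^2)^{1/2}\le T\max\{\tau,\|\Delta\|_2^2\}$. Then $O(T)$ copies of $Y$ suffice to distinguish $\Delta=0$ from $\|\Delta\|_2^2\ge\tau$, with error probability at most $1/100$.*

*Proof.* Let $Z$ be the inner product of two independent averages of $s=\lceil2000T\rceil$ copies, and reject if $Z\ge\tau/2$. The matrix $\Sigma=\mathrm E[YY^T]$ satisfies $\|\Sigma\|_F^2=\mathrm E\langle Y,Y'\rangle^2$. With $u=\max\{\tau,\|\Delta\|_2^2\}$, we have $\mathrm EZ=\|\Delta\|_2^2$ and
$$\mathrm EZ^2=\big\|(1-1/s)\Delta\Delta^T+\Sigma/s\big\|_F^2\le\big(\|\Delta\|_2^2+u/2000\big)^2.$$
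Thus $\operatorname{Var}Z\le u^2/400$, and Chebyshev's inequality completes the proof. $\square$

## 3. Results for the Query Model

Two queries produce a copy of $Y_i$. For $\beta\in[\epsilon/4,1]$, a *$\beta$-check* is a procedure that is given an index $i$ and behaves as follows with probability at least $9/10$. It accepts if $\Delta_i=0$. It rejects if $\mathcal D$ is $\epsilon$-far and $\beta_i\ge\beta$, where $\beta_i$ is as in Lemma 2. In the latter case that lemma gives
$$a_i\ge\frac\beta4,\qquad f_i(0)\le\frac{4a_i}\epsilon,\qquad \mathrm E|\langle f_i,Y_i\rangle|\le a_i+2f_i(\bar\mu)\le\frac{33a_i}\beta.\tag{3.1}$$
We give two checks, combine them into a tester, and then prove the lower bound.

**3.1. A Basic Algorithm.** Lemma 3 is inefficient when $Y$ has directions of large variance. We cannot afford to learn the covariance, but it suffices to shrink the directions seen in a small sample.

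**LEMMA 4.** *Suppose that $\|Y\|_2^2\le B$ always. Let $V_1,\dots,V_{k+2}$ be independent copies of $Y$, and let $A=BI+\sum_{j\le k}V_jV_j^T$. Then*
$$\mathrm E\big(V_{k+1}^TA^{-1}V_{k+2}\big)^2\le4/(k+1).$$

*Proof.* Let $W$ be the matrix with columns $V_{k+1},V_{k+2}$, and let $A_+=A+WW^T$. Define $H_{jl}=V_j^TA_+^{-1}V_l$ for $j,l\le k+2$. Since $\sum_{j\le k+2}V_jV_j^T\preceq A_+$, we have $0\preceq H\preceq I$. Therefore
$$\sum_{l\ne j}H_{jl}^2=(H^2)_{jj}-H_{jj}^2\le H_{jj}-H_{jj}^2\le1/4.$$
The off-diagonal entries of $H$ are identically distributed, so $\mathrm E[H_{k+1,k+2}^2]\le1/(4(k+1))$.

Let $G=W^TA^{-1}W$. The Woodbury identity gives $W^TA_+^{-1}W=I-(I+G)^{-1}$, and hence $H_{k+1,k+2}=G_{12}/\det(I+G)$. Since $A\succeq BI$, the diagonal entries of $G$ are at most $1$. So $\det(I+G)\le4$ and $G_{12}^2\le16H_{k+1,k+2}^2$. $\square$

**LEMMA 5.** *Let $B\ge1$ and $\alpha\in(0,1]$ be given, and suppose that $\|Y\|_2^2\le B$ always. Let $\Delta=\mathrm EY$. With $O(B^{2/3}/\alpha^{4/3}+B^{1/2}/\alpha^2)$ copies of $Y$, and error probability at most $1/10$, one can distinguish $\Delta=0$ from the case that some $g\ne0$ satisfies*
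$$\langle g,\Delta\rangle^2\ge\alpha^2\big(\|g\|_2^2+\mathrm E\langle g,Y\rangle^2\big).$$

*Proof.* Form $A$ as in Lemma 4, with $k=\lfloor\min\{B,(B/\alpha^2)^{2/3}\}\rfloor$. With probability at least $0.99$ over $A$, fresh copies satisfy $\mathrm E(Y^TA^{-1}Y')^2\le400/(k+1)$.

If $g$ exists, then $\mathrm E[g^TAg]\le B\langle g,\Delta\rangle^2/\alpha^2$, because $k\le B$. By the Cauchy–Schwarz and Markov inequalities, with probability at least $0.99$,
$$\Delta^TA^{-1}\Delta\ge\frac{\langle g,\Delta\rangle^2}{g^TAg}\ge\frac{\alpha^2}{100B}.$$
Apply Lemma 3 to $A^{-1/2}Y$ with $\tau=\alpha^2/(100B)$ and $T=2000B/(\alpha^2\sqrt{k+1})$. Both $k$ and $T$ are within the stated bound. $\square$

**COROLLARY 6.** *If $m\le\sqrt d$, there is a $\beta$-check that makes $O((md)^{2/3}/(\epsilon\beta))$ queries.*

*Proof.* Suppose that $\beta_i\ge\beta$. By (2.1), (3.1) and $0\le f_i\le m$,
$$\|f_i\|_2^2+\mathrm E\langle f_i,Y_i\rangle^2\le m\Big(\frac{4a_i}\epsilon+\frac{33a_i}\beta\Big)\le\frac{544\,m\,a_i^2}{\epsilon\beta}.$$
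Apply Lemma 5 to $Y_i$ with $B=4d$ and $\alpha^2=\epsilon\beta/(544m)$, and note that $m\sqrt d\le(md)^{2/3}$. $\square$

**3.2. An Improved Algorithm for Large $m$.** The factor $m$ arose from bounding second moments of $f_i$ by first moments. The next check uses only the first moments.

---
**Algorithm 1** Check$(i,\beta)$

1. Set $\lambda=32d\ln(100(d+1))$, $k=\lceil\lambda\beta/\epsilon\rceil$ and $\tau=\epsilon/(7000\lambda)$.
2. Draw copies $V_1,\dots,V_k$ of $Y_i$. Let $A=\lambda I+\sum_jV_jV_j^T$ and $U=\{V_1,\dots,V_k\}\cup\phi(\operatorname{supp}\nu)$.
3. Draw $\Theta(d\log|U|/(\epsilon\beta))$ further copies. For every $u\in U$, estimate $u^TA^{-1}\Delta_i$ from them by the median of means.
4. REJECT if some estimate exceeds $\tau/2$ in absolute value. Otherwise ACCEPT.
---

**LEMMA 7.** *Algorithm 1 is a $\beta$-check, and it makes $\tilde O(d/(\epsilon\beta))$ queries.*

*Proof.* We use the matrix Chernoff bound [19]: if independent positive semidefinite matrices of order $d+1$ have norm at most $b$, and their sum has expectation $I$, then the sum is $\succeq I/2$ except with probability $(d+1)e^{-1/(8b)}$. Apply it to $(\mathrm EA)^{-1/2}A(\mathrm EA)^{-1/2}$ with $b=4d/\lambda$, splitting the deterministic term into small pieces. With probability at least $0.99$ we get $A\succeq\frac k2\mathrm E[Y_iY_i^T]$. In that case, for all $u\in U$,
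$$\mathrm E(u^TA^{-1}Y_i)^2\le\frac2k\,u^TA^{-1}u\le\frac{8d}{k\lambda}=O\Big(\frac{d\tau^2}{\epsilon\beta}\Big).$$
Hence, with probability at least $0.99$, all the estimates are accurate to within $\tau/3$. If $\Delta_i=0$, the algorithm then accepts.

Suppose that $\beta_i\ge\beta$. By (2.1), $Af_i=\lambda\,\mathrm E_\nu[f_i(y)\phi(y)]+\sum_j\langle f_i,V_j\rangle V_j$. Since $f_i\ge0$,
$$a_i=\langle Af_i,A^{-1}\Delta_i\rangle\le\Big(\lambda f_i(0)+\sum_j|\langle f_i,V_j\rangle|\Big)\max_{u\in U}|u^TA^{-1}\Delta_i|.$$
By (3.1), Markov's inequality and $k\le2\lambda\beta/\epsilon$, the first factor is at most $7000\lambda a_i/\epsilon$ with probability at least $0.99$. The maximum is then at least $\tau$, and the algorithm rejects. $\square$

---
**Algorithm 2** Testing equal means

1. Let $t=\lceil\log_2(2/\epsilon)\rceil$. For each $\beta\in\{2^{-1},\dots,2^{-t}\}$, choose $\lceil12t\beta/\epsilon\rceil$ uniform indices.
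2. On each chosen index run a $\beta$-check $\Theta(t)$ times and take the majority. Use Corollary 6 if $m\le\sqrt d$, and Algorithm 1 otherwise.
3. REJECT if some majority rejects. Otherwise ACCEPT.
---

**THEOREM 1.** *For every domain $\mathcal X\subset\mathbb R^d$, Algorithm 2 tests equal means using $\tilde O(\min\{(md)^{2/3},d\}/\epsilon^2)$ queries.*

*Proof.* There are $O(t/\epsilon)$ chosen indices, so all the majorities are correct with probability at least $9/10$. If the means are equal, the algorithm then accepts. If $\mathcal D$ is $\epsilon$-far, then for one of the $t$ values of $\beta$, the indices with $\beta_i\in[\beta,2\beta]$ contribute at least $\epsilon/(2t)$ to $\mathrm E_i\beta_i$. They form at least an $\epsilon/(4t\beta)$ fraction of $[m]$, so one of them is chosen except with probability $e^{-3}$. Each value of $\beta$ costs $\tilde O\big(\frac\beta\epsilon\cdot\frac{Q^*}{\epsilon\beta}\big)$ queries. $\square$

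**3.3. A Lower Bound.** From now on, $\epsilon_0>0$ denotes a sufficiently small absolute constant.

**THEOREM 2.** *For every $\eta>0$ there is $c_\eta>0$ such that, for all $m,d\ge2$ and $\epsilon\le\epsilon_0$,*
$$Q(m,d,\epsilon)\ge c_\eta\,d^{-\eta}\min\{(md)^{2/3},\,d\}.$$

For very small $m$ we use the known bound for closeness testing.

**FACT 8** ([4]). *For $d\ge2$ and $\epsilon$ below an absolute constant, distinguishing $P=P'$ from $d_{\rm TV}(P,P')>\epsilon$, for unknown distributions on $d$ points, requires $\Omega(d^{2/3}/\epsilon^{4/3}+d^{1/2}/\epsilon^2)$ samples.*

Over $\{e_1,\dots,e_d\}$, consider $\lfloor m/2\rfloor$ copies of $P$ and $\lceil m/2\rceil$ copies of $P'$. This collection is at distance at least $d_{\rm TV}(P,P')/3$ from equal means. Hence, for $\epsilon\le\epsilon_0$,
$$S(m,d,\epsilon)\ge Q(m,d,\epsilon)=\Omega(d^{2/3}).\tag{3.2}$$
We now describe the main construction, which serves for both models.

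THE PARAMETERS. Fix an integer $L\ge6$. Set $K=3000L$ and $h=4L$, and fix a prime $p\ge hK$. Let $q$ be a large integer, let $N=q^L$, and let $p'$ be a prime in $[2qK^L,4qK^L]$. In the rest of this subsection, asymptotic notation refers to $q\to\infty$, with constants that depend only on $L$. There are two free parameters: a power $J\le N$ of $q$, and a real number $R$ with
$$q\le R\le\min\{m,J\}/q^2.\tag{3.3}$$
We call the elements of $[q]^L$ *names*, and partition them into $J$ *blocks* of $n=N/J$ names each.

THE NETWORK. There are two disjoint copies, the left and right *sides*, of the following graph. It has levels $0,\dots,L+1$, and each level has one *gate* for each name. The gates of level $0$ are *roots*, those of level $L+1$ are *leaves*, and the others are *inner* gates. The edges are called *wires*.

Levels $0$ and $1$ are joined by an arbitrary simple $p$-regular bipartite graph. For $1\le\ell\le L$, a gate of level $\ell$ has $q$ children, namely the gates of level $\ell+1$ whose names agree with its own outside coordinate $\ell$. It is joined to each child by $K^\ell$ parallel wires. Such a gate therefore has $qK^\ell$ *lower* wires and at most $qK^{\ell-1}$ *upper* wires.

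A wire $e$ has alphabet $\Sigma_e=\mathbb F_p$ if it touches a root, and $\Sigma_e=\mathbb F_{p'}$ otherwise. We regard $\mathbb F_p$ as the subset $\{0,\dots,p-1\}$ of $\mathbb F_{p'}$. Each gate has a set of *states*, and a state $x$ assigns a value $x_e\in\Sigma_e$ to each incident wire.

- A state of a root is a polynomial over $\mathbb F_p$ of degree at most $h$. Its $p$ values go on the $p$ wires. Its coefficient of degree $h$ is its *secret*, denoted $\sec(x)$.
- For an inner gate of level $\ell$, assign distinct points of $\mathbb F_{p'}$ to the incident wires. A state is a polynomial over $\mathbb F_{p'}$ of degree less than $2qK^{\ell-1}$ whose value at each wire lies in that wire's alphabet.
- A state of a leaf is any assignment of values to its wires.

For $q\ge p$, counting zeros and interpolation give two properties of roots and inner gates.

**(P1)** Two distinct states of a gate agree on at most a $2/K$ fraction of its lower wires.

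**(P2)** Fix the secret of a root, or the values on the upper wires of an inner gate, and choose a consistent state uniformly. Then the values on the wires to any $h$ children are independent and uniform.

THE DOMAIN. The points of $\mathcal X$ are the pairs (gate, state). Put $\pi(x)=2/5$ if the gate of $x$ is a root or a leaf, and $\pi(x)=1/(10L)$ otherwise. We embed $\mathcal X$ using four kinds of coordinates.

1. For each gate that is not a root, the indicator of that gate.
2. For each block, the indicator that the gate is a root, on either side, whose name is in that block.
3. For each wire $e$ and $\sigma\in\Sigma_e$, a coordinate $\psi_{e,\sigma}$. It equals $(\mathbf 1[x_e=\sigma]-1/|\Sigma_e|)/\pi(x)$ at the lower endpoint of $e$, the negative of this expression at the upper endpoint, and $0$ elsewhere.
4. For each name $r$ and $\sigma\in\mathbb F_p$, a coordinate $\zeta_{r,\sigma}$. It equals $\mathbf 1[\sec(x)=\sigma]/\pi(x)$ at the left root $r$, the negative of this expression at the right root $r$, and $0$ elsewhere.

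These coordinates determine the gate and the state. There are $O(q^{L+2})$ of them, and $\log|\mathcal X|=O(q\log q)$.

THE INSTANCES. The distributions $D_1,\dots,D_m$ are generated independently, each as follows. In a YES instance every block is *intact*. In a NO instance each block is *broken* independently with probability $1/R$, and is otherwise intact. For each name $r$, independently, choose secrets $(y_r,y_r')$ for its left and right roots. The pair is uniform among equal pairs if the block of $r$ is intact, and among unequal pairs if it is broken.

Next choose a *true state* for every gate, level by level. It is uniform among the states consistent with the gate's secret, or with the values already placed on its upper wires. Let $x_e^*$ be the resulting value of wire $e$. Finally, give each block $h$ *slots*, and fill each slot with an independent uniform name from the block.

A sample from the resulting distribution is:

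- with probability $2/5$, the true state of a uniform leaf;
- with probability $1/10$, the true state of a uniform inner gate;
- with probability $2/5$, the true state of a uniform root (a *genuine* root sample);
- with probability $1/10$, a *decoy*, obtained by choosing a uniform block, slot and side, and then a uniform state of the corresponding root.

**LEMMA 9.** *Every YES instance has equal means. With probability $1-o(1)$, a NO instance is $\frac1{12}$-far from having equal means.*

**LEMMA 10.** *The acceptance probabilities of an algorithm on random YES and NO instances differ by $o(1)$ in each of the following cases:*

1. *it makes $s\le\min\{J,(NR/J)^2\}/q^2$ queries, possibly adaptively;*
2. *it takes $s\le\min\{mJ,\,NR\sqrt{m/J}\}/q^2$ samples in the sampling model.*

We first deduce the theorem, and then prove the two lemmas.

*Proof of Theorem 2.* Take $L\ge\max\{6,11/\eta\}$ and $q=\lfloor d^{1/(L+3)}\rfloor$. By adjusting $c_\eta$ we may assume that $d$ is large. The construction then fits in $\mathbb R^d$, and $N\ge d/q^4$. If $m\le q^3$, the theorem follows from (3.2).

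Otherwise let $J^*=\min\{N,(mN)^{2/3}\}$, let $J$ be the largest power of $q$ that is at most $J^*$, and let $R=\min\{m,J\}/q^2$. Since $J\ge q^4$, condition (3.3) holds. Moreover,
$$(NR/J)^2=\min\{mN/J,\,N\}^2/q^4\ge J^*/q^4.$$
By Lemmas 9 and 10, a tester needs more than $J^*/q^6\ge Q^*/q^{10}\ge d^{-\eta}Q^*$ queries. $\square$

**3.3.1. Proof of Lemma 9.** Coordinates of the first two kinds have the same expectations in every instance. Decoys contribute $0$ to the expectation of $\psi_{e,\sigma}$, since a uniform root state puts a uniform value on each wire. They contribute $0$ to that of $\zeta_{r,\sigma}$, since the two sides are equally likely. Apart from decoys, each true state $x$ has probability $\pi(x)/(2N)$. So the two endpoints of each wire cancel. In a YES instance the two roots with each name cancel as well, and hence the means are equal.

Now consider one distribution of a NO instance. Give weight $w=R$ to the roots in broken blocks, and weight $0$ to the other roots. Each gate divides its weight equally among its lower wires, and the weight of a non-root gate is the total weight of its upper wires. That weight is the average of the weights of the gate's parents. So every gate has weight in $[0,R]$, with expectation $1$.

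Passing through all the levels averages over all $L$ coordinates of the name. Hence all the leaves have the same weight $\bar w$, which is $R$ times the fraction of broken blocks. Its variance is at most $R/J\le q^{-2}$.

Write $w(x)$ for the weight of the gate of $x$, and $w(r)$ for the common weight of the two roots named $r$. Define
$$f(x)=\sum_ew(e)\psi_{e,x^*_e}(x)+\frac12\sum_rw(r)\big(\zeta_{r,y_r}(x)-\zeta_{r,y_r'}(x)\big)+\frac{w(x)}{\pi(x)}\Big(\frac3K+\frac12\mathbf 1_{\rm root}(x)\Big).$$
This is a linear function of the coordinates, because root weights are constant on each block.

*The function $f$ is nonnegative.* If $w(x)=0$ then $f(x)=0$, so assume $w(x)>0$. Let $\mathrm{down}(x)$ be the fraction of lower wires with $x_e=x_e^*$, taken to be $0$ at a leaf. At a non-root gate, let $\mathrm{up}(x)$ be the weighted fraction of upper wires with $x_e=x^*_e$. At a root, let $\mathrm{up}(x)$ be $1$ if $\sec(x)$ is the root's true secret, $0$ if it is the true secret of the other root with that name, and $1/2$ otherwise. The terms $1/|\Sigma_e|$ are at most $1/K$, so
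$$f(x)\ge\frac{w(x)}{\pi(x)}\Big(\mathrm{up}(x)-\mathrm{down}(x)+\frac2K\Big).$$
A true state has $\mathrm{up}(x)=1$. Any other state has $\mathrm{down}(x)\le2/K$ by (P1). Hence $f\ge0$, and $f\ge\frac52\bar w$ at the true state of every leaf. Also, $f=O(R)$.

*The average of these functions is small.* Given the set of broken blocks, each of $x_e^*$, $y_r$ and $y'_r$ is uniform. So for a fixed $x$ the two sums in the definition of $f$ have expectation $0$, and
$$\mathrm E f(x)\le30L/K+\tfrac54\mathbf 1_{\rm root}(x)=0.01+\tfrac54\mathbf 1_{\rm root}(x).$$
Let $f_i$ and $\bar w_i$ be the function and the leaf weight of $D_i$. By Chernoff's bound, $\mathrm E_if_i(x)$ exceeds its expectation by $0.01$ with probability $e^{-\Omega(m/R)}\le e^{-\Omega(q^2)}$. Take a union bound over $\mathcal X$, and apply Markov's inequality to $\mathrm E_i|\bar w_i-1|$. With probability $1-o(1)$,
$$\mathrm E_if_i\le0.02+\tfrac54\mathbf 1_{\rm root}\qquad\text{and}\qquad\mathrm E_i\min\{\bar w_i,1\}\ge0.99.\tag{3.4}$$

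*The distance.* Assume (3.4). Let $\mathcal D^*$ have equal means, and put $\delta_i=d_{\rm TV}(D_i,D_i^*)$, $\delta=\mathrm E_i\delta_i$ and $\bar D^*=\mathrm E_iD_i^*$. Under $D_i^*$, the true leaf states of $D_i$ have mass at least $\frac25-\delta_i$. Under $\bar D^*$, the roots have mass at most $\frac12+\delta$. Each $D_i^*$ has the same mean as $\bar D^*$, and $f_i$ is linear and nonnegative. Therefore
$$0.99-\tfrac52\delta\ \le\ \mathrm E_i\mathrm E_{D_i^*}[f_i]\ =\ \mathrm E_{\bar D^*}[\mathrm E_if_i]\ \le\ 0.02+\tfrac54\big(\tfrac12+\delta\big).$$
This gives $\delta\ge0.092>1/12$. $\square$

**3.3.2. Proof of Lemma 10.** The *site* of a sample is its gate if that gate is not a root, and is the block of the root otherwise. The distribution of the site does not depend on the instance, so we draw all the sites in advance.

In the sampling model, the *schedule* lists the indices and sites of the $s$ samples. In the query model, the $D_i$ are independent and identically distributed, so we may assume that only indices $i\le s$ are queried. The schedule then lists $s$ sites for each such index, to be used in order.

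*Good schedules.* Call a schedule *good* if, for each index $i$, every block occurs at most $h$ times, and the children of every gate occur at most $h$ times in total. For each $i$ this concerns $O(N)$ sets of sites, each of probability at most $q/J$. In Case 1, the schedule fails to be good with probability
$$O\big(sN(sq/J)^{h+1}\big)=O(N^2q^{-h-1})=o(1).$$
In Case 2 we have $sq/(mJ)\le1/q$ and $s^2q^2/(mJ^2)\le N^2$, so the probability is
$$O\big(mN(sq/(mJ))^{h+1}\big)=O(N^3q^{-h+1})=o(1).$$
Fix a good schedule and reveal it to the algorithm.

*Non-root samples can be simulated.* Fix $i$, and call a non-root gate *exposed* if it occurs in the schedule for $i$. Let $Z_\ell$ consist of the true values on the upper wires of the exposed gates of level $\ell$. Condition on all the true states of levels $0,\dots,\ell-1$. The gates of level $\ell$ then choose their states independently. The law of an exposed gate's state depends only on $Z_\ell$. By (P2), an unexposed gate sends uniform values to its exposed children, whatever its upper values are.

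So the conditional law of the exposed states of level $\ell$, together with $Z_{\ell+1}$, depends only on $Z_\ell$. By induction, the joint law of all the exposed states, given the root states, depends only on $Z_1$. We may therefore give the algorithm $Z_1$ for every $i$, and let it generate the non-root samples itself.

Again by (P2), $Z_1$ is uniform and independent of the secrets and of the set of broken blocks. Fix its value. Call a pair (index, block) a *cell*. The cells remain independent, and the secrets keep their original law. Within an intact cell, and within a broken cell, root states with different names are independent. A single root state has the same law in both kinds of cell, since its secret is uniform in both.

*One cell.* Let $P$ and $P'$ be the laws of a sequence $\omega$ of $j\le h$ samples from an intact and from a broken cell, respectively. Let $\mathcal E$ be the event that two genuine samples have the same name. Condition on which samples are genuine and on all the names. This information has the same law in both cases, and outside $\mathcal E$ the conditional laws of $\omega$ coincide. In particular, $P=P'$ when $j=1$. In general, if $\omega$ contains $u$ distinct names, then
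$$|P(\omega)-P'(\omega)|\le\Pr[\mathcal E\text{ holds and the names are those of }\omega]\le n^{-u-1}.\tag{3.5}$$
For the last inequality, fix which samples are genuine and which slots the decoys use. The names are then given by independent uniform variables, one for each genuine sample and one for each slot used. The event in (3.5) requires at least $u+1$ such variables, and prescribes the value of each.

On the other hand, $\omega$ can arise from decoys alone, with its $l$-th distinct name coming from slot $l$. Thus
$$P(\omega)\ge(10hp^{h+1})^{-j}n^{-u}=\Omega(n^{-u}).$$
A cell of a NO instance has law $P''=(1-1/R)P+P'/R$. Hence $|P''(\omega)/P(\omega)-1|\le\xi$ for all $\omega$, where $\xi=O(1/(nR))=o(1)$.

*All cells.* We apply the chain rule for the Kullback–Leibler divergence to the root samples, in the order in which the algorithm reads them. Given the past, the law of the next sample depends only on the earlier samples from its cell. The first sample from a cell contributes $0$. For any later sample the two conditional laws have ratio $1+O(\xi)$, so it contributes $O(\xi^2)$.

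In Case 1 the total is $O(s/(nR)^2)=o(1)$. In Case 2 the expected number of pairs of samples that share a cell is at most $s^2/(mJ)$. Averaged over schedules, the total is therefore $O(s^2J/(mN^2R^2))=o(1)$. The lemma follows from Pinsker's inequality. $\square$

## 4. Results for the Sampling Model

We begin with the lower bound, and continue with algorithms for $m\le d$ and for $m\ge d$.

**4.1. A Lower Bound.**

**THEOREM 3.** *For every $\eta>0$ there is $c_\eta>0$ such that, for all $m,d\ge2$ and $\epsilon\le\epsilon_0$,*
$$S(m,d,\epsilon)\ge c_\eta\,d^{-\eta}\min\{m^{4/3}d^{2/3},\,m^{1/2}d^{3/2}\}.$$

*Proof.* Already on a domain of two points, $\Omega(\sqrt m)$ samples are necessary [15, Section 4.4]. So we may assume that $d$ is large. Choose $L$ and $q$ as in the proof of Theorem 2. If $m\le q^3$, the claim follows from (3.2).

Otherwise let $J$ be the largest power of $q$ that is at most $\min\{N,m^{1/3}N^{2/3}\}$, and let $R=\min\{m,J\}/q^2$. Then (3.3) holds. If $m\le N$, then $R\ge m/q^3$, and both $mJ$ and $NR\sqrt{m/J}$ are at least $m^{4/3}N^{2/3}/q^3$. If $m\ge N$, then $J=N$, and both are at least $m^{1/2}N^{3/2}/q^2$. Replacing $N$ by $d$ costs a factor of at most $q^6$. By Lemmas 9 and 10, more than $S^*/q^{11}\ge d^{-\eta}S^*$ samples are necessary. $\square$

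**4.2. An Upper Bound.** From two samples $(i,x)$ and $(i',x')$, form the vector
$$Y=\sqrt m\;e_i\otimes\big(\phi(x)-\phi(x')\big)\in\mathbb R^m\otimes\mathbb R^{d+1}.\tag{4.1}$$
Then $\|Y\|_2^2\le4md$ and $\mathrm EY=m^{-1/2}(\Delta_1,\dots,\Delta_m)$. For $g=m^{-1/2}(f_1,\dots,f_m)$ we have
$$\langle g,Y\rangle=f_i(x)-f_i(x'),\qquad\|g\|_2^2=\mathrm E_i\mathrm E_\nu[f_i^2].\tag{4.2}$$

**THEOREM 4.** *If $m\le d$, then $S(m,d,\epsilon)=O(m^{4/3}d^{2/3}/\epsilon^2)$.*

*Proof.* If the means are equal, then $\mathrm EY=0$. If $\mathcal D$ is $\epsilon$-far, take the functions of Lemma 2 and let $a=\langle g,\mathrm EY\rangle\ge\epsilon/8$. Since $0\le f_i\le m$ and $\mathrm E_if_i\le1$, we have $\|g\|_2^2\le m$ and $\mathrm E\langle g,Y\rangle^2\le m(a+2)$. So Lemma 5 applies with $B=4md$ and $\alpha^2=\epsilon^2/(200m)$. It uses $O(m^{4/3}d^{2/3}/\epsilon^{4/3}+m^{3/2}d^{1/2}/\epsilon^2)$ samples, and $m^{3/2}d^{1/2}\le m^{4/3}d^{2/3}$ when $m\le d$. $\square$

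**4.3. An Improved Upper Bound for Large $m$.** When $m\ge d$ we can afford to estimate $\bar\mu$ first. We then choose a second Euclidean structure, adapted to the possible functions $f_i$. Its inner product is nonnegative on $\mathcal X$, so its variance can be bounded like that of a collision count.

---
**Algorithm 3** Testing equal means for $m\ge d$

1. Let $\hat\mu$ be the average of the points in $\Theta(d^2/\epsilon^2)$ samples.
2. Let $\mathcal F$ be the set of affine $f\ge0$ with $f(\hat\mu)+\epsilon f(0)\le8$. Among the probability measures $\rho$ on $\mathcal F$ with $\mathrm E_{f\sim\rho}f\le1$, choose one that maximizes the determinant of $F=\mathrm E_{f\sim\rho}[ff^T]$.
3. Let $\tilde Y=(I\otimes F^{1/2})Y$, with $Y$ as in (4.1). Run the test of Lemma 3 on fresh copies of $\tilde Y$, with $\tau=\epsilon^2/(64(d+1))$ and $T=\Theta(\sqrt{md/\epsilon}/\tau)$.
---

**THEOREM 5.** *If $m\ge d$, then Algorithm 3 tests equal means using $O(m^{1/2}d^{3/2}/\epsilon^{5/2})$ samples.*

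*Proof.* The number of samples is as stated, because $d^2\le m^{1/2}d^{3/2}$. By (2.2), every $f\in\mathcal F$ is at most $8(d+1)/\epsilon$. The set $\mathcal F$ is compact and contains a neighborhood of the constant function $1/2$. Hence Fact 1 applies to the set of matrices in Step 2.

We have $\mathrm E\|\hat\mu-\bar\mu\|_2^2\le d/k$ when $k$ samples are averaged. So with probability at least $0.99$, $\|\hat\mu-\bar\mu\|_2\le\epsilon/\sqrt{d+1}$. Assume that this holds. By (2.2), $|f(\hat\mu)-f(\bar\mu)|\le\epsilon f(0)$ for every affine $f\ge0$. Consequently $f(\bar\mu)\le8$ for all $f\in\mathcal F$.

Let $u=\|\mathrm E\tilde Y\|_2^2=\mathrm E_i[\Delta_i^TF\Delta_i]$. If the means are equal, then $u=0$. If $\mathcal D$ is $\epsilon$-far, the functions $f_i$ of Lemma 2 lie in $\mathcal F$, and the uniform measure on them is feasible in Step 2. Fact 1 then gives $\mathrm E_i[f_i^TF^{-1}f_i]\le d+1$. By the Cauchy–Schwarz inequality,
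$$(\epsilon/8)^2\le\big(\mathrm E_i\langle f_i,\Delta_i\rangle\big)^2\le(d+1)u,$$
so $u\ge\tau$.

It remains to verify the hypothesis of Lemma 3. Let $\kappa(x,y)=\phi(x)^TF\phi(y)=\mathrm E_\rho[f(x)f(y)]$. Since $\mathrm E_\rho f\le1$, we have $0\le\kappa\le8(d+1)/\epsilon$. Two copies of $\tilde Y$ are orthogonal unless they have the same index. Thus, for independent $x,y\sim D_i$ and $x',y'\sim\bar D$,
$$\mathrm E\langle\tilde Y,\tilde Y'\rangle^2=m\,\mathrm E_i\mathrm E\big(\kappa(x,y)-\kappa(x,y')-\kappa(x',y)+\kappa(x',y')\big)^2.$$
The square is at most $16(d+1)/\epsilon$ times the sum of the four values of $\kappa$. That sum has expectation
$$\mathrm E_\rho\big(\langle f,\Delta_i\rangle+2f(\bar\mu)\big)^2\le2\Delta_i^TF\Delta_i+512.$$
Hence $\mathrm E\langle\tilde Y,\tilde Y'\rangle^2=O\big(\frac{md}\epsilon(1+u)\big)$. Finally, $\sqrt{1+u}\le2\max\{\tau,u\}/\tau$, so the chosen $T$ suffices. $\square$

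## 5. Earth Mover's Distance

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose unit ball contains $\mathcal X$. Moving a unit of mass from $x$ to any point $y\in\mathbb R^d$ costs $\|x-y\|$. Changing the mean of $D_i$ to $z$ then costs exactly $\|\mu_i-z\|$: a translation achieves this, and convexity of the norm rules out anything cheaper. So in this section $\mathcal D$ is $\epsilon$-far if $\min_z\mathrm E_i\|\mu_i-z\|>\epsilon$. For an interval this agrees, up to scaling, with the definition in [15].

**THEOREM 6.** *Let $m,d\ge2$ and $\epsilon\le\epsilon_0$. For the Earth Mover's Distance, the worst-case query complexity over norms and domains is*
$$\Theta\big(d^{2/3}/\epsilon^{4/3}+d^{1/2}/\epsilon^2\big),$$
*and the worst-case sample complexity is*
$$\Theta\Big(\min\big\{(md)^{2/3}/\epsilon^{4/3},\ m^{1/2}d/\epsilon^2\big\}+(md)^{1/2}/\epsilon^2\Big).$$

**5.1. The Upper Bounds.** Let $\delta_i=\|\mu_i-\bar\mu\|\le2$. If $\mathcal D$ is $\epsilon$-far, then $\mathrm E_i\delta_i>\epsilon$, and this is all that we use. Choose a functional $f_i$ of dual norm $1$ with $f_i(\mu_i)-f_i(\bar\mu)=\delta_i$. In the coordinates of Section 2, it is an affine function with $|f_i|\le1$ on $\mathcal X$. So $\|f_i\|_2\le1$ by (2.1).

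In the query model, Lemma 5 with $B=4d$ and $\alpha=\beta/3$ distinguishes $\delta_i=0$ from $\delta_i\ge\beta$. Put $b_j=2^{j-2}\epsilon$. For some $j\ge1$, at least a $2^{-j}/(2j^2)$ fraction of the indices have $\delta_i\in[b_j,2b_j)$. Otherwise we would have $\mathrm E_i\delta_i\le\epsilon/2+\sum_j\epsilon/(4j^2)<\epsilon$.

For each $j$ with $b_j\le2$, choose $\Theta(2^jj^2)$ uniform indices. Test each of them with $\beta=b_j$, taking the majority of $\Theta(j)$ runs, and reject if any majority rejects. The error probabilities sum to less than $1/3$. The number of queries is
$$O\Big(\sum_j2^jj^3\big(d^{2/3}b_j^{-4/3}+d^{1/2}b_j^{-2}\big)\Big)=O\big(d^{2/3}/\epsilon^{4/3}+d^{1/2}/\epsilon^2\big).$$

In the sampling model, (4.2) gives $\|g\|_2\le1$, $|\langle g,Y\rangle|\le2$ and $\langle g,\mathrm EY\rangle>\epsilon$. Lemma 5 with $B=4md$ and $\alpha=\epsilon/3$ uses $O((md)^{2/3}/\epsilon^{4/3}+(md)^{1/2}/\epsilon^2)$ samples. Alternatively, $\mathrm E\langle Y,Y'\rangle^2\le16md^2$, so Lemma 3 with $\tau=\epsilon^2$ uses $O(m^{1/2}d/\epsilon^2)$ samples. We run the cheaper of the two tests.

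**5.2. The Lower Bounds.** We use the $\ell_1$ norm. The query bound follows from Fact 8, by the reduction that gave (3.2).

For the sampling model, let $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$, and suppose that a tester uses $s$ samples. We give it $\mathrm{Poi}(10s)$ samples, which is at least $s$ with probability at least $0.99$. Let $\xi_{i,r}$ be independent uniform signs. A *genuine* sample of $D_i$ at coordinate $r$ is $\pm e_r$, where the sign has expectation $0$ in a YES instance and $\theta\xi_{i,r}$ in a NO instance, with $\theta=13\epsilon$.

In both constructions below, genuine samples have total mass at least $1/2$ and are uniform over a fixed set of at least $d/2$ coordinates. All other samples have uniform signs. So a YES instance has equal means. In a NO instance, pair up the distributions. If $md$ exceeds a constant, then with probability at least $0.99$, a quarter or more of the paired signs $\xi_{i,r}$ disagree. The distance to the property is then at least $\theta/12>\epsilon$. Hence the divergence between the laws of the sample in the two cases must be $\Omega(1)$. (For bounded $md$, the query bound already suffices.)

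*First construction.* As in [17], every sample is genuine, with $r$ uniform in $[d]$. Each pair $(i,r)$ independently receives $\mathrm{Poi}(\lambda)$ samples, where $\lambda=10s/(md)$. Its $\chi^2$-divergence is $\cosh(\lambda\theta^2)-1$. The total Kullback–Leibler divergence is thus at most $md\ln\cosh(\lambda\theta^2)\le md\lambda^2\theta^4/2$, and so
$$s=\Omega\big((md)^{1/2}/\epsilon^2\big).\tag{5.1}$$

*Second construction.* Let $J=\lceil1000s/m\rceil$. If $J>d$, then $s=\Omega(md)$. Together with (5.1) this gives $s^3=\Omega((md)^2/\epsilon^4)$, and we are done.

Otherwise form $J$ blocks of $n=\lfloor d/J\rfloor$ coordinates. Each cell (index, block) independently receives $h\ge1$ slots, with probability $2^{-h}$, and each slot holds a uniform coordinate of the block. A sample first chooses a uniform block. With probability $1/2$ it is genuine, at a uniform coordinate of that block. Otherwise it takes the coordinate in a uniform slot, with a uniform sign.

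Let $P$ and $P'$ be the YES and NO laws of a sequence $\omega$ of $j\ge1$ samples from one cell, and let $u$ be the number of distinct coordinates in $\omega$. Let $\mathcal E$ be the event that two genuine samples share a coordinate, so that $\Pr[\mathcal E]\le j^2/n$. Given the coordinates, and given which samples are genuine, a sign pattern $(\sigma_l)$ has NO probability
$$2^{-j}\,\mathrm E_\xi\prod_{l\text{ genuine}}(1+\theta\xi_{i,r_l}\sigma_l).$$
Outside $\mathcal E$ this equals $2^{-j}$. It always differs from $2^{-j}$ by at most $\theta^2$, since the terms linear in $\theta$ vanish. Arguing as in (3.5),
$$|P'(\omega)-P(\omega)|\le\theta^2n^{-u-1},\qquad\sum_\omega|P'(\omega)-P(\omega)|\le2^jj^2\theta^2/n.$$
The case in which $h=j$ and no sample is genuine shows that $P(\omega)\ge(8j)^{-j}n^{-u}$. Therefore $\chi^2(P'\|P)\le(16j)^jj^2\theta^4/n^2$, and this divergence is $0$ for $j\le1$.

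The number $j$ is Poisson with mean $\lambda=10s/(mJ)\le1/100$. Since $j^j\le e^jj!$, a cell contributes $O(\lambda^2\theta^4/n^2)$. Summing over the $mJ$ independent cells bounds the total divergence by
$$O\Big(\frac{s^2J\epsilon^4}{md^2}\Big)=O\Big(\frac{s^2\epsilon^4}{md^2}+\frac{s^3\epsilon^4}{m^2d^2}\Big).$$
Hence $s=\Omega(\min\{m^{1/2}d/\epsilon^2,\,(md)^{2/3}/\epsilon^{4/3}\})$. Together with (5.1), this completes the proof of Theorem 6. $\square$

**5.3. Symmetric Domains.** Suppose that the convex hull of $\mathcal X$ is symmetric about a point $b$, and take its translate by $-b$ as the unit ball. The proof of Lemma 2 used the origin only as a point of the convex hull, so the lemma holds with $b$ in its place. A nonnegative affine function $f$ has Lipschitz constant at most $f(b)$ in this norm, and $f_i(b)\le4/\epsilon$. So a collection that is $\epsilon$-far in *statistical* distance satisfies
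$$\mathrm E_i\|\mu_i-\bar\mu\|\ge(\epsilon/4)\,\mathrm E_ia_i\ge\epsilon^2/32.$$
By Subsection 5.1, on every centrally symmetric domain $d^{2/3}\,\mathrm{poly}(1/\epsilon)$ queries suffice for all $m$.
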